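# Identification and Efficient Estimation of the Components of Additive Two-Way Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to limit the curse of dimensionality in panels with nonparametric two-way heterogeneity is to model it as a sum of unknown functions, each of one scalar individual effect and one scalar time effect. We ask whether the terms of this sum can be recovered separately when the effects are dependent. Every term that is not multiplicative is identified, while the multiplicative terms are identified only through their sum. Linear combinations of finitely many eigenfunctions cannot in general separate the terms. A penalised least-squares estimator does separate them, and it selects their number consistently. With two derivatives, in any dimension, it estimates every identified term at rate $\min\{N,T\}^{-1/2}$, with the same first-order error as an oracle who knows the functions. With Gaussian errors and no side information on the effects, no estimator improves on the constant.

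## 1 Introduction

This paper asks what can be learned about the separate terms $h_1,\dots,h_d$ in the panel regression

$$
Y_{it}=X_{it}'\beta+\mu_i+\nu_t+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad g(a,b)=\sum_{k=1}^d h_k(a_k,b_k),\tag{1}
$$

with $i\le N$ and $t\le T$. Only $Y_{it}$ and $X_{it}\in\mathbb R^K$ are observed. The intercepts $\mu_i,\nu_t$ are unrestricted, and the functions $h_k$ and their number are unknown. The coordinates of $\alpha_i$ may be dependent, as may those of $\gamma_t$. One can think of $d$ correlated skills, each rewarded by a nonlinear schedule that moves with its own aggregate state.

Freeman and Kristensen (2026a), henceforth FK, use this additive form to avoid high-dimensional smoothing when estimating $\beta$. Their backfitting step needs coordinates in which $g$ is additive, and it is not obvious that the data determine such coordinates. In the interactive fixed effects model of Bai (2009), where $h_k(a_k,b_k)=a_kb_k$, any rotation of the loadings gives another decomposition. The expansions of Bai (2003) for loadings and factors therefore involve an unknown rotation matrix.

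We make three contributions. First, we show that rotations among multiplicative terms are the only ambiguity. Every other term is identified, together with its two latent coordinates up to monotone changes of scale.

Second, we show that linear combinations of finitely many eigenfunctions of $g$ need not recover these coordinates. Theorem 5 of FK, which asserts that they do, requires a further condition.

Third, and this is the main result, least squares recovers each identified term with no first-order loss from not knowing the functions. We obtain a linear expansion for each term, normal limits for the fixed effects with no rotation matrix, and a lower bound that matches the constant. Two derivatives suffice for every $d$, and the ratio $N/T$ is unrestricted.

The closest identification results are those of Bodelet et al. (2020) for additive factor models and Lachapelle et al. (2023) for additive decoders. The idea that nonlinearity removes the rotation is found there. Both papers treat one-way models and require the first and second derivatives of all components to be linearly independent at every point. This excludes interactive effects and components that are locally linear. The two-way structure lets us give a necessary and sufficient condition. Bodelet et al. (2020) also derive convergence rates for a sieve estimator, but we know of no distribution or efficiency theory for the separate components. Independent component analysis resolves the rotation in another way, through independence and non-Gaussianity; see Bonhomme and Robin (2009).

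Rates for the total matrix $g(\alpha_i,\gamma_t)$ are given by Gao, Lu and Zhou (2015) and Feng (2023). Shah, Balakrishnan and Wainwright (2019) give such rates for sums of permuted monotone matrices, and also discuss uniqueness of that decomposition. Giraud, Issartel and Verzelen (2021) estimate positions in a single latent dimension. Freeman and Kristensen (2026b) identify multivariate effects up to an injective map, which may mix the coordinates. Passing from the total to its components is a nonlinear inverse problem, and our main technical step is to show that this problem is Lipschitz stable.

Section 2 treats identification, Section 3 defines the estimator, Section 4 gives its asymptotic theory and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Identification of the components

**Assumption 1.** The vectors $\alpha_1,\dots,\alpha_N,\gamma_1,\dots,\gamma_T$ are independent. They have densities $\pi_\alpha$ and $\pi_\gamma$ on $[0,1]^d$ that are bounded and bounded away from zero.

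Call $f(a,b)$ *centred* if $\mathbb Ef(a,\gamma_t)=\mathbb Ef(\alpha_i,b)=0$ for all $a,b$. Because (1) contains $\mu_i+\nu_t$, we may take each $h_k$ to be centred.

**Assumption 2.** Each $h_k$ is centred and twice continuously differentiable on $[0,1]^2$. For some $c>0$ and all $x,\tilde x\in[0,1]$, both
$$\mathbb E\{h_k(x,\gamma_{tk})-h_k(\tilde x,\gamma_{tk})\}^2\quad\text{and}\quad \mathbb E\{h_k(\alpha_{ik},x)-h_k(\alpha_{ik},\tilde x)\}^2$$
are at least $c|x-\tilde x|^2$.

This is a global version of the injectivity condition in FK's Assumption 3, applied to the centred functions. The Gaussian kernels in their simulations satisfy it after centring.

Variances under $\pi_\gamma$ and under the uniform law are within constant factors of each other. Hence, as in Stone (1985),
$$\operatorname{Var}\Big(\sum_k s_k(\gamma_{tk})\Big)\ge c\sum_k\operatorname{Var}\big(s_k(\gamma_{tk})\big),\tag{2}$$
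and likewise for $\alpha_i$. The lower bounds in Assumption 2 therefore also hold for $g$, with $x,\tilde x\in[0,1]^d$.

### 2.1 Uniqueness of the additive decomposition

Call a function of $(a,b)$ *multiplicative* if it is a function of $a$ times a function of $b$. Order the terms so that $h_1,\dots,h_p$ are not multiplicative and $h_k=\lambda_k(a_k)f_k(b_k)$ for $k>p$. Define
$$g_k(a,b)=h_k(a_k,b_k)\quad(1\le k\le p),\qquad g_0(a,b)=\sum_{k>p}\lambda_k(a_k)f_k(b_k).$$

A *rival decomposition* is an identity
$$g=\sum_{l=1}^{d'}\tilde g_l,\qquad \tilde g_l(a,b)=\tilde h_l\big(\Phi_l(a),\Psi_l(b)\big),$$
in which $\tilde h_l$ and $\Phi,\Psi:[0,1]^d\to[0,1]^{d'}$ are continuously differentiable. Centring preserves this form, so we take the $\tilde g_l$ to be centred. The law and support of the rival coordinates are otherwise unrestricted.

**Theorem 1.** *Under Assumptions 1 and 2, a rival decomposition with $d'\le d$ has $d'=d$, and after relabelling:*

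*(i) for $k\le p$ we have $\tilde g_k=g_k$, $\Phi_k(a)=\phi_k(a_k)$ and $\Psi_k(b)=\psi_k(b_k)$, where $\phi_k$ and $\psi_k$ have nowhere vanishing derivatives;*

*(ii) $\tilde g_{p+1},\dots,\tilde g_d$ are multiplicative and sum to $g_0$.*

*The full list of terms is unique if and only if at most one term is multiplicative.*

The reason is geometric. The rows of one term trace out a curve, whereas the sum of two curves is a surface unless they are parallel segments.

Both dimensions of the panel are needed. In a one-way model a single multiplicative term already destroys identification, because for any $\delta$,
$$\lambda(a_1)f_t+h_t(a_2)=\{\lambda(a_1)+\delta(a_2)\}f_t+\{h_t(a_2)-\delta(a_2)f_t\}.$$

### 2.2 Eigenfunction proxies

Write the singular value decomposition as $g=\sum_r\sigma_ru_r(a)v_r(b)$ with $\sigma_r>0$, and let $U,V$ collect finitely many leading eigenfunctions. Theorem 5 of FK states that an additive $g$ has the form
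$$g(a,b)=\sum_{k=1}^d\tilde h_k\big(A_k'U(a),B_k'V(b)\big),\tag{3}$$
where the regression function keeps its smoothness. If the coordinates are independent on both sides, the terms are orthogonal, and each eigenfunction can be chosen to depend on one coordinate. Under dependence, (3) can fail.

**Proposition 1.** *There is a model with $d=p=2$ and infinitely differentiable functions and densities, satisfying Assumptions 1 and 2 and FK's Assumptions 2 and 3, in which no non-zero finite linear combination of the $u_r$ depends on a single coordinate. In this model (3) has no solution with continuously differentiable $\tilde h_k$.*

## 3 An estimator of the components and fixed effects

Let $n=\min\{N,T\}$. For $N\times T$ matrices put $\langle A,B\rangle=(NT)^{-1}\sum_{it}A_{it}B_{it}$, with norm $\|\cdot\|$. Let $\mathcal M$ be the two-way within transformation, which removes row and column means.

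Fix constants $L$ and $\bar d$. For $0\le p'\le d'$ and $1\le d'\le\bar d$, let $\Theta(p',d')$ consist of the triples $\theta=(\tilde h,\tilde\alpha,\tilde\gamma)$, with $\tilde\alpha_i,\tilde\gamma_t\in[0,1]^{d'}$, that satisfy two conditions. In them, $\tilde g(x,y)=\sum_{k\le d'}\tilde h_k(x_k,y_k)$.

(a) Each $\tilde h_k$ and its first partial derivatives are bounded by $L$ and $L$-Lipschitz. For $k>p'$, $\tilde h_k$ is multiplicative.

(b) For all $x,\tilde x\in[0,1]^{d'}$, the sample standard deviation over $t$ of $\tilde g(x,\tilde\gamma_t)-\tilde g(\tilde x,\tilde\gamma_t)$ is at least $|x-\tilde x|/L$. The same holds over $i$ for $\tilde g(\tilde\alpha_i,x)-\tilde g(\tilde\alpha_i,\tilde x)$.

For $1\le k\le p'$ put $\Gamma_k(\theta)=\mathcal M[\tilde h_k(\tilde\alpha_{ik},\tilde\gamma_{tk})]$. Let $\Gamma_0(\theta)$ be the sum of the corresponding matrices for $k>p'$, and let $\Gamma(\theta)=\sum_{k=0}^{p'}\Gamma_k(\theta)$. The true values are $\Gamma_k$ and $\Gamma$.

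The estimator $(\hat\beta,\hat\theta,\hat p,\hat d)$ minimises
$$\|\mathcal M(Y-X\cdot b)-\Gamma(\theta)\|^2+n^{-1/4}\operatorname{pen}(p',d'),\qquad \operatorname{pen}(p',d')=(\bar d+1)d'+p',\tag{4}$$
over $b\in\mathbb R^K$, $(p',d')$ and $\theta\in\Theta(p',d')$. The sets $\Theta(p',d')$ are compact, so a minimiser exists. The penalty is in the spirit of Bai and Ng (2002). It prefers fewer terms and, among models with equally many, more multiplicative ones. Write $\hat\Gamma_k=\Gamma_k(\hat\theta)$.

## 4 Asymptotic Theory

Limits are taken as $n\to\infty$, with the functions and densities fixed.

**Assumption 3.** (i) Conditionally on $X$ and the effects, $\mathbb E\exp(\sum_{it}u_{it}\varepsilon_{it})\le\exp(C\sum_{it}u_{it}^2)$ for every array $u$.

(ii) The regressor matrices satisfy $\|X_j\|=O_P(1)$. There are matrices $\eta_1,\dots,\eta_K$, with largest singular values $O_P(\sqrt{N+T})$, such that $(\langle\eta_j,\mathcal MX_l\rangle)_{jl}$ has a nonsingular probability limit.

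Part (i) allows heteroskedasticity and weak dependence in both directions. For example, it covers Gaussian errors whose covariance matrix has bounded eigenvalues. In part (ii), $\eta_j$ is typically the idiosyncratic part of $X_j$. The rest of $X_j$ need not be smooth or additive.

### 4.1 Estimators of the components

Let $W_{it}=\nabla_ag(\alpha_i,\gamma_t)$ and $V_{it}=\nabla_bg(\alpha_i,\gamma_t)$. The matrices $J_\alpha(\alpha_i)=\mathbb E[W_{it}W_{it}'\mid\alpha_i]$ and $J_\gamma(\gamma_t)=\mathbb E[V_{it}V_{it}'\mid\gamma_t]$ are uniformly positive definite by (2). Define
$$\xi_i=J_\alpha(\alpha_i)^{-1}\frac1T\sum_tW_{it}\varepsilon_{it},\qquad \zeta_t=J_\gamma(\gamma_t)^{-1}\frac1N\sum_iV_{it}\varepsilon_{it}.$$
Thus $\xi_i$ is the first-order error of least squares for $\alpha_i$ when every other unknown in (1) is given, and $\zeta_t$ is its analogue for $\gamma_t$. The implied oracle error in component $k$ is
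$$\Delta_{k,it}=\nabla_ag_k(\alpha_i,\gamma_t)'\xi_i+\nabla_bg_k(\alpha_i,\gamma_t)'\zeta_t.$$

**Theorem 2.** *Let Assumptions 1–3 hold. There is a constant $L_0$, depending only on the $h_k$ and the densities, such that the following holds for any fixed $L\ge L_0$ and $\bar d\ge d$. With probability approaching one, $(\hat p,\hat d)=(p,d)$. Moreover $\hat\beta-\beta=o_P(n^{-1/2})$ and, after relabelling components $1,\dots,p$,*
$$\|\hat\Gamma_k-\Gamma_k-\Delta_k\|=o_P(n^{-1/2}),\qquad k=0,1,\dots,p.$$
*In particular, $\|\hat\Gamma_k-\Gamma_k\|^2=O_P(1/N+1/T)$.*

This is the rate for a strong one-factor model, although each component may have infinite rank and the components need not be orthogonal.

### 4.2 Estimators of the fixed effects

**Corollary 1.** *Under the conditions of Theorem 2, there are random $L^2$-Lipschitz functions $\chi_1,\dots,\chi_p$ of one variable such that*
$$\frac1N\sum_i\{\chi_k(\hat\alpha_{ik})-\alpha_{ik}-\xi_{ik}\}^2=o_P(1/n).$$
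*Suppose also that $T=O(N)$ and that the errors are i.i.d. with variance $\sigma_\varepsilon^2>0$, independently of the effects. Then, for a unit $I$ drawn uniformly at random,*
$$\frac{\sqrt T\{\chi_k(\hat\alpha_{Ik})-\alpha_{Ik}\}}{\sigma_\varepsilon\sqrt{[J_\alpha(\alpha_I)^{-1}]_{kk}}}\to^d\mathcal N(0,1).$$
*The symmetric statements hold for $\hat\gamma_{tk}$.*

The maps $\chi_k$ account for the unidentified scale of each coordinate and do not mix coordinates. The $\hat\alpha_{ik}$ and $\hat\gamma_{tk}$ are therefore scalar proxies of the kind that additive backfitting calls for, with mean squared error $O_P(1/n)$.

### 4.3 Efficiency

For $g_k\ne0$ define
$$\omega_k^2=\sigma_\varepsilon^2\Big(\frac{\kappa_{\alpha,k}}T+\frac{\kappa_{\gamma,k}}N\Big),\qquad \kappa_{\alpha,k}=\mathbb E[\nabla_ag_k'J_\alpha^{-1}\nabla_ag_k],\quad \kappa_{\gamma,k}=\mathbb E[\nabla_bg_k'J_\gamma^{-1}\nabla_bg_k].$$

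**Theorem 3.** *Let the conditions of Theorem 2 hold, with errors that are i.i.d. $\mathcal N(0,\sigma_\varepsilon^2)$ and independent of everything else.*

*(i) $\|\hat\Gamma_k-\Gamma_k\|^2/\omega_k^2\to^P1$.*

*(ii) Suppose $(X,\mu,\nu)$ is independent of $(\alpha,\gamma)$, so that it carries no side information. Let $\check\Gamma$ be any estimator, which may use $\beta,\mu,\nu$, the $h_k$ and the densities. Then, for every $\epsilon>0$,*
$$\Pr\big(\|\check\Gamma-\Gamma_k\|^2\le(1-\epsilon)\omega_k^2\big)\to0.$$

For $k\ge1$, $\kappa_{\alpha,k}=\mathbb E\{[J_\alpha]_{kk}[J_\alpha^{-1}]_{kk}\}$ is an average variance inflation factor. With independent coordinates, $\omega_k^2=\sigma_\varepsilon^2(1/N+1/T)$ whatever $d$ and $h_k$ may be.

### 4.4 Implementation

The estimator uses no bandwidth or sample split, and its first-order behaviour does not depend on $L\ge L_0$. The proofs apply to any feasible point whose criterion is within $o_P(1/n)$ of the minimum. Problem (4) is not convex, however, and we do not provide an algorithm with a guaranteed running time. The asymptotics are also pointwise: they do not cover terms that become multiplicative as the sample grows.

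## 5 Conclusion

Additive two-way heterogeneity splits uniquely into an interactive fixed effects part and a list of non-multiplicative terms. Finitely many eigenfunctions need not separate these terms linearly. Least squares does separate them, and it estimates each as accurately, to first order, as if the functions were known. Our results concern the heterogeneity, and we make no claim about $\sqrt{NT}$-inference on $\beta$.

## A Proof of technical results

### A.1 Proof of Section 2 results

**Proof of Theorem 1.** We view derivatives in $a$ as continuous mean-zero functions of $b$. A centred $C^1$ function is multiplicative exactly when all these derivatives lie on one line.

Let $w_k(a_k)=\partial g(a,\cdot)/\partial a_k$, which is non-zero by Assumption 2, and let $\mathcal W_k=\operatorname{span}\{w_k(x):x\in[0,1]\}$. Elements of $\mathcal W_k$ depend only on $b_k$, so these spaces are linearly independent. Also, $\dim\mathcal W_k=1$ exactly when $k>p$.

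*Step 1: the rival terms are additive in $a$.* The chain rule gives
$$w_k(a_k)=\sum_le_{lk},\qquad e_{lk}=\frac{\partial\tilde g_l(a,\cdot)}{\partial a_k}=\frac{\partial\Phi_l(a)}{\partial a_k}\,\tilde w_l(a),$$
where $\tilde w_l(a)=\partial_1\tilde h_l(\Phi_l(a),\Psi_l(\cdot))$. The $d$ left-hand sides are linearly independent. Hence $d'=d$, the Jacobian of $\Phi$ is everywhere invertible, and $\tilde w_l(a)\ne0$. By symmetry the Jacobian of $\Psi$ is invertible too.

Suppose $\sum_ls_l(\Psi_l(b))=0$ with continuous mean-zero summands. Near each interior point, $\Psi$ maps onto a box, so each summand is locally constant. By connectedness it is zero. The spaces of mean-zero continuous functions of $\Psi_1,\dots,\Psi_d$ are thus independent. It follows that $e_{lk}$ is a fixed linear image of $w_k(a_k)$, and so depends on $a_k$ alone.

*Step 2: a rival term that mixes coordinates is multiplicative.* Suppose $\Phi_l$ varies with two coordinates $j\ne k$. Then $e_{lj}(x)\ne0$ and $e_{lk}(y)\ne0$ for some $x,y$. At any $a$, the vectors $e_{l1}(a_1),\dots,e_{ld}(a_d)$ are all multiples of $\tilde w_l(a)$. Fixing $a_j=x$ shows that every value of $e_{li}$, $i\ne j$, is a multiple of $e_{lj}(x)$. Fixing $a_k=y$ then shows the same for $e_{lj}$. So $\tilde g_l$ is multiplicative.

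*Step 3: matching.* For each non-multiplicative $\tilde g_l$, the map $\Phi_l$ therefore depends on a single coordinate $k(l)$. These coordinates are distinct because the Jacobian is invertible.

Let the other $r$ rival terms be $\tilde\lambda_l(a)\tilde f_l(b)$. For each of the $r$ unassigned coordinates $k$, we have $\mathcal W_k\subset\operatorname{span}\{\tilde f_l\}$, a space of dimension at most $r$. These $\mathcal W_k$ must be one-dimensional and must span it. For $k=k(l)$, the values of $e_{lk}$ do not lie on a line, so $\dim\mathcal W_k\ge2$.

The assigned coordinates are thus $1,\dots,p$, and each $\tilde f_l$ depends only on $b_{p+1},\dots,b_d$. By symmetry, each $\tilde\lambda_l$ depends only on $a_{p+1},\dots,a_d$.

*Step 4: conclusion.* Relabel so that $k(l)=l$. For $k\le p$, $\tilde g_k$ is the only rival term that varies with $a_k$, and it involves no other coordinate of $a$. So $\tilde g_k-g_k$ is a function of $b$ alone, which is zero by centring. By the symmetric version of Step 2, $\Psi_k$ depends on one coordinate, and this must be $b_k$. Invertibility of the Jacobians gives $\phi_k',\psi_k'\ne0$. This proves (i), and (ii) follows by subtraction.

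Finally, if two terms $j,k$ are multiplicative, their sum also equals $(\lambda_j+\lambda_k)f_j+\lambda_k(f_k-f_j)$. After affine rescaling of the coordinates, this is a rival decomposition with different terms. ∎

**Proof of Proposition 1.** Let $P_1,P_2,\dots$ be the non-constant orthonormal Legendre polynomials on $[0,1]$. Put $\varphi_{2j-1}(a)=P_j(a_1)$ and $\varphi_{2j}(a)=P_j(a_2)$, so that $|\varphi_j|\le\sqrt{j+2}$. Take $\pi_\gamma=1$ and
$$g(a,b)=\sum_{j\ge1}2^{-j}\varphi_j(a)\varphi_j(b),\qquad \pi_\alpha=1+\sum_{j\ge1}\rho_j\varphi_j\varphi_{j+1},\qquad \rho_j=2^{-j}/10.$$
Then $1/2\le\pi_\alpha\le3/2$. Both series are $C^\infty$, since derivatives of $P_j$ of any fixed order grow polynomially in $j$.

The odd and even terms of $g$ form two centred components of infinite rank. Assumption 2 holds because $P_1$ is linear. At each $a$, the two partial derivatives of $g$ are linearly independent functions of $b$, so two evaluation points give a nonsingular Jacobian near $a$. Compactness and symmetry then give FK's Assumption 3.

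Under $\pi_\alpha$, the Gram matrix of the $\varphi_j$ is tridiagonal, with unit diagonal and off-diagonal entries $\rho_j$. The $u_r$ are eigenfunctions of $u\mapsto\sum_j4^{-j}\varphi_j\,\mathbb E[\varphi_j(\alpha_i)u(\alpha_i)]$. An eigenfunction with eigenvalue $\tau>0$ is therefore $\sum_jx_j\varphi_j$, with bounded coefficients satisfying
$$\tau x_j=4^{-j}(x_j+\rho_{j-1}x_{j-1}+\rho_jx_{j+1}),\qquad x_0=0.$$

Let $M_j=\sup_{i\ge j}|x_i|$. Every $M_j$ is positive, since otherwise the backward recursion gives $x=0$. Also $M_j\le3\cdot4^{-j}M_{j-1}/\tau\le M_{j-1}/2$ for large $j$. So eventually $|x_j|=M_j>0$ and $|x_{j+1}|\le|x_j|/2$. The recursion now yields
$$x_j/x_{j-1}=4^{-j}\rho_{j-1}/\{\tau+o(1)\}.$$
Hence $\tilde x_j/x_j\to0$ whenever $\tilde x$ belongs to a larger eigenvalue.

In a non-zero finite combination of eigenfunctions, group the terms by eigenvalue. The group with the smallest eigenvalue dominates, so the coefficient on $\varphi_j$ is non-zero for all large $j$, both odd and even. The combination thus depends on both coordinates. Theorem 1(i) then rules out (3). ∎

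### A.2 Proof of Section 4 results

For arrays indexed by $i$, by $t$ or by both, $\|\cdot\|$ is the root mean square and $\|\cdot\|_4$ is its fourth-moment analogue. Row $i$ of $A$ is $A_{i\cdot}$. The operator norm $\|\cdot\|_{op}$ and the nuclear norm $\|\cdot\|_*$ are divided by $\sqrt{NT}$, so that $|\langle A,B\rangle|\le\|A\|_{op}\|B\|_*$. Controlling the noise through its operator norm follows Moon and Weidner (2015).

Every statement about rows has a counterpart for columns, which we use without restating it. We also use that the empirical laws of the effects converge weakly, so that sample averages converge uniformly over bounded equi-Lipschitz families.

**Lemma A.1.** *Let $A_{it}=\sum_{l\le l_0}s_{il}(y_{tl})$, where $y_{tl}\in[0,1]$ and $s_{il}$ is bounded by $\ell_i$ and $\ell_i$-Lipschitz. If $B=PAQ$ for orthogonal projections $P,Q$, then $\|B\|_*\le C(\|\ell\|\|B\|)^{1/2}$, where $C$ depends only on $l_0$.*

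**Proof.** Rounding the $y_{tl}$ to $q$ values shows that $B$ is within $l_0\|\ell\|/q$ of a matrix of rank at most $l_0q$. Apply Cauchy–Schwarz to the first $l_0q$ singular values and to each subsequent dyadic block. This gives $\|B\|_*\le Cq^{1/2}\|B\|+Cq^{-1/2}\|\ell\|$. Take $q=\lceil\|\ell\|/\|B\|\rceil$ and use $\|B\|\le l_0\|\ell\|$. ∎

In particular, for every $\theta$ in any $\Theta(p',d')$,
$$\|\Gamma(\theta)-\Gamma\|_*\le C\|\Gamma(\theta)-\Gamma\|^{1/2}\le C.\tag{A.1}$$

Let $m$ be the power of two in $[n^{2/3},2n^{2/3})$, and split $[0,1]$ into $m$ equal bins. A *step function* is a function that is constant on bins. Let $\mathcal S_k\subset\mathbb R^N$ and $\mathcal T_k\subset\mathbb R^T$ be the spaces of step functions evaluated at $\alpha_{ik}$ and at $\gamma_{tk}$. Put $\mathcal G_k=\mathcal S_k\otimes\mathcal T_k$.

**Lemma A.2.** *There is a constant $C_0$, depending only on the density bounds, with the following property. For each fixed dyadic interval $I$, with probability approaching one, all $k$ and all sums $s(a)=\sum_js_j(a_j)$ of step functions satisfy*
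$$C_0^{-1}\int_{a_k\in I}s^2\,da\le\frac1N\sum_{i:\alpha_{ik}\in I}s(\alpha_i)^2\le C_0\int_{a_k\in I}s^2\,da.$$

**Proof.** Normalise $\int s_j=0$ for $j\ne k$. The integral then equals $\int_Is_k^2+|I|\sum_{j\ne k}\int s_j^2$. So on the set $\{a_k\in I\}$, $s^2$ is at most $dm/|I|$ times the integral. An $L^2(\pi_\alpha)$-orthonormal basis $B$ of the functions $s1\{a_k\in I\}$ therefore has at most $dm$ elements and satisfies $|B|^2\le C_Im$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following for i.i.d. vectors in $\mathbb R^D$ with $\mathbb EBB'=I$ and $|B|^2\le M$. The eigenvalues of their sample second-moment matrix lie in $[1/2,3/2]$, except with probability at most $2De^{-cN/M}$. Here that probability tends to zero, and the density bounds finish the proof. ∎

Summing over coordinates extends the lemma to vector-valued $s$. Taking $I=[0,1]$ and arguing as for (2), we also get
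$$\sum_k\|s_k\|^2\le C_0^2\Big\|\sum_ks_k\Big\|^2\quad\text{for mean-zero }s_k\in\mathcal S_k.\tag{A.2}$$

The next lemma shows that the linearised inverse problem is well posed. Put $\mathcal L_k(u,v)_{it}=W_{k,it}u_i+V_{k,it}v_t$, where $W_{k,it}$ and $V_{k,it}$ are the $k$th entries of $W_{it}$ and $V_{it}$. Write $\Gamma_0=\Lambda F'$, where $\Lambda$ and $F$ hold the demeaned values of $\lambda_k$ and $f_k$ for $k>p$. Let $\mathcal E$ be the space of matrices $UF'+\Lambda\tilde U'$ in which $U$ and $\tilde U$ have mean-zero columns.

By (2), $\Lambda'\Lambda/N$ and $F'F/T$ have positive definite limits. Each $E_0\in\mathcal E$ therefore has a representation with $\|U\|+\|\tilde U\|\le C\|E_0\|$.

**Lemma A.3.** *With probability approaching one, all $E_0\in\mathcal E$, $u_k\perp\mathcal S_k$, $v_k\perp\mathcal T_k$ and $G_k\in\mathcal G_k$ satisfy*
$$\|E_0\|+\sum_{k=1}^p\big(\|u_k\|+\|v_k\|+\|\mathcal MG_k\|\big)\le C\Big\|E_0+\sum_{k=1}^p\mathcal M\{\mathcal L_k(u_k,v_k)+G_k\}\Big\|.$$

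**Proof.** In $W_k,V_k,\Lambda,F$, round the effects to the left ends of their bins. Then demean the rows of $W_k$ and the columns of $V_k,\Lambda,F$. All entries change by $o_P(1)$ uniformly, so both sides of the inequality change by $o_P(1)$ times the left side. It suffices to treat the modified arrays. Also replace $G_k$ by $\mathcal MG_k$.

The matrix on the right is now
$$E=\sum_{k\le d}(A_k+B_k)+\sum_{k\le p}G_k.$$
For $k\le p$, $A_{k,it}=W_{k,it}u_{ki}$ and $B_{k,it}=V_{k,it}v_{kt}$. For $k>p$, $A_k$ and $B_k$ are the rank-one terms of $UF'$ and $\Lambda\tilde U'$. All these matrices have zero row and column means. The rows of $A_k$ and $G_k$ lie in $\mathcal T_k$, and the columns of $B_k$ and $G_k$ lie in $\mathcal S_k$.

*Step 1.* Let $P^\perp$ project off $\sum_k\mathcal S_k$. Then $P^\perp E=\sum_kP^\perp A_k$, and the $k$th term has rows in $\mathcal T_k$. By (A.2), $\|P^\perp A_k\|\le C\|E\|$.

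*Step 2.* Fix $k\le p$, and write $A=A_k$ and $e=P^\perp A$. We show that $\|A\|\le C\|e\|$. Decompose
$$A_{i\cdot}=s_k(\alpha_{ik})+s_-(\alpha_i)+e_{i\cdot},$$
where $s_k$ is an $\mathbb R^T$-valued step function and $s_-$ is a sum of such functions of the other coordinates, each with integral zero. Put $\varrho^2=\int\|s_-\|^2$. For a dyadic interval $I$, write
$$[z]_I^2=(N|I|)^{-1}\sum_{i:\alpha_{ik}\in I}\|z_{i\cdot}\|^2.$$

Since $u_k\perp\mathcal S_k$, removing means within bins of $\alpha_{ik}$ leaves $A$ unchanged and eliminates $s_k$. Lemma A.2 therefore gives
$$[A]_I\le[s_-]_I+[e]_I\le C\varrho+|I|^{-1/2}\|e\|.\tag{A.3}$$

Because $h_k$ is not multiplicative, there are points $x_1,x_2$ at which the functions $\partial_1h_k(x_j,\cdot)$ are linearly independent. Let $\Pi_j$ project off the vector $(\partial_1h_k(x_j,\gamma_{tk}))_t$. The Gram matrix of these two vectors has a nonsingular limit, so
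$$\|z\|\le C(\|\Pi_1z\|+\|\Pi_2z\|)\quad\text{for all }z\in\mathbb R^T.$$

Let $I_j$ be a dyadic interval of length $\delta$ containing $x_j$. For $\alpha_{ik}\in I_j$, row $i$ of $W_k$ is within $C\delta+o_P(1)$ of the $j$th vector, and its norm is bounded away from zero. Hence $[\Pi_jA]_{I_j}\le C\delta[A]_{I_j}$. The lower bound in Lemma A.2 and (A.3) now give
$$\Big(\int\|\Pi_js_-\|^2\Big)^{1/2}\le C[\Pi_j(s_k+s_-)]_{I_j}\le C\big([\Pi_jA]_{I_j}+[e]_{I_j}\big)\le C\delta\varrho+C\delta^{-1/2}\|e\|.$$

Adding over $j=1,2$ yields $\varrho\le C\delta\varrho+C\delta^{-1/2}\|e\|$, where $C$ does not depend on $\delta$. A small fixed $\delta$ gives $\varrho\le C\|e\|$. Then (A.3) with $I=[0,1]$ gives $\|A\|\le C\|e\|$. Together with Step 1, $\|u_k\|\le C\|A_k\|\le C\|E\|$. By symmetry, $\|v_k\|\le C\|B_k\|\le C\|E\|$.

*Step 3.* The remainder $\sum_{k\le p}G_k+\sum_{k>p}(A_k+B_k)$ thus has norm at most $C\|E\|$. Let $P_0^\perp$ project off $\sum_{k>p}\mathcal S_k$. Applying it eliminates the $B_k$, and (A.2) applied to rows gives $\|P_0^\perp G_k\|\le C\|E\|$. Applied to columns, (A.2) gives $\|G_k\|\le C\|P_0^\perp G_k\|$. The bound for $E_0$ follows by subtraction. ∎

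Put $\Delta=\sum_{k=0}^p\Delta_k$ and $R=\mathcal M(\varepsilon-\Delta)$. Let $\theta^o=(h,\alpha^o,\gamma^o)$, where $\alpha_i^o$ and $\gamma_t^o$ are the points of $[0,1]^d$ nearest to $\alpha_i+\xi_i$ and $\gamma_t+\zeta_t$. Let $Q_{kq}$ project $\mathbb R^T$ on the vectors that are constant within $q$ equal bins of $\gamma_{tk}$.

**Lemma A.4.** *Under Assumptions 1–3:*

*(i) $\|\xi\|_4=O_P(n^{-1/2})$. The projection of $(\xi_{ik})_i$ on $\mathcal S_k$, and the matrix $\Delta_k-\mathcal M\Delta_k$, have norms $o_P(n^{-1/2})$.*

*(ii) The array $(T^{-1}\sum_tW_{it}R_{it})_i$ has norm $o_P(n^{-1/2})$.*

*(iii) $\|\varepsilon\|_{op}+\|R\|_{op}=O_P(n^{-1/2})$ and $|\langle\varepsilon,\mathcal MX_j\rangle|+|\langle R,X_j\rangle|=O_P(1/n)$.*

*(iv) $\sup_{q\ge1}q^{-1}(N^{-1}\sum_i\|R_{i\cdot}Q_{kq}\|^4)^{1/4}=O_P(n^{-1/2})$.*

*(v) Consider the matrices $G_{it}=\tilde h(x_i,y_t)-h_k(\alpha_{ik},\gamma_{tk})$, where $\tilde h$ obeys the bounds in (a) with $4L$, and $x\in\mathcal S_k$, $y\in\mathcal T_k$ have entries in $[0,1]$. Uniformly over them,*
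$$|\langle R,G\rangle|\le o_P(n^{-1/2})\big(\|\mathcal MG\|+n^{-1/2}\big).$$

*(vi) Both $\|\alpha^o-\alpha-\xi\|$ and $\|\Gamma_k(\theta^o)-\Gamma_k-\Delta_k\|$ are $o_P(n^{-1/2})$. For $L\ge L_0$, the truth and $\theta^o$ lie in $\Theta(p,d)$ with probability approaching one.*

**Proof.** Condition on $X$ and the effects. A linear form $\sum u_{it}\varepsilon_{it}$ has fourth moment at most $C(\sum u_{it}^2)^2$. In particular, an average of all $NT$ errors with bounded weights, which we call a *full average*, has mean square $O(1/NT)$.

(i) The moment bound gives the first claim. It also bounds the expected squared norm of the projection by $Cm/(NT)$. Each row mean of $\Delta_k$ is a full average plus $o_P(1)|\xi_i|$, uniformly in $i$, because $\nabla_ag_k(a,\gamma_t)$ has mean zero.

(ii) We have
$$\frac1T\sum_tW_{it}(\varepsilon_{it}-\Delta_{it})=\Big\{J_\alpha(\alpha_i)-\frac1T\sum_tW_{it}W_{it}'\Big\}\xi_i-\frac1T\sum_tW_{it}V_{it}'\zeta_t.$$
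The braces are uniformly $o_P(1)$, and the last term is a full average. Replacing $\varepsilon$ by $\mathcal M\varepsilon$ adds a full average and $o_P(1)$ times the row mean of $\varepsilon$. Replacing $\Delta$ by $\mathcal M\Delta$ is covered by (i).

(iii) The map $\varepsilon\mapsto R$ is linear and bounded, so $R$ also satisfies Assumption 3(i). A union bound over $1/4$-nets of the two unit spheres, with at most $9^{N+T}$ pairs, bounds the operator norms. The moment bound gives the rest.

(iv) Since $\mathbb E\|R_{i\cdot}Q_{kq}\|^4\le Cq^2/T^2$, the fourth power of the supremum has mean at most $CT^{-2}\sum_qq^{-2}$.

(v) The class of $\tilde h$ has sup-norm $\delta$-entropy at most $C/\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\delta=n^{-3/4}$ and round $x,y$ to a $\delta$-grid. This gives a net of log-cardinality $O(n^{3/4})$. For each $G$ it contains a $G^*$ with $G-G^*\in\mathcal G_k$ and $\|G-G^*\|\le C\delta$.

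A union bound gives $|\langle R,G^*\rangle|\le O_P(n^{-5/8})\|\mathcal MG^*\|$ over the net. The projection of $R$ on $\mathcal G_k$ has norm $O_P(m/\sqrt{NT})$. So $|\langle R,G-G^*\rangle|=O_P(n^{-13/12})$ uniformly.

(vi) Let $r_i$ be the distance of $\alpha_i$ from the boundary of the cube. Then $|\alpha_i^o-\alpha_i-\xi_i|\le|\xi_i|1\{|\xi_i|>r_i\}$. Its mean square is at most $CT^{-1}\mathbb E\min\{1,(Tr_i^2)^{-1}\}=o(1/T)$. Taylor's theorem and (i) give the second bound.

Finally, the functions $\{g(x,\cdot)-g(\tilde x,\cdot)\}/|x-\tilde x|$ are bounded and equi-Lipschitz, and by (2) their variances are bounded away from zero. The empirical laws of $\gamma_t$ and $\gamma_t^o$ both converge to $\pi_\gamma$. So (b) holds for large $L$, as does (a). ∎

We can now argue deterministically. For any $\epsilon>0$, there are events of probability eventually above $1-\epsilon$ on which Assumption 3(ii), Lemmas A.3 and A.4, and the convergence of the empirical laws all hold with non-random constants and null sequences. It suffices to prove Theorem 2 along any sequence of samples from these events. To do so, it suffices to show that every subsequence has a further subsequence along which the conclusions hold.

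For $\theta\in\Theta(p',d')$, we centre each $\tilde h_k$ with respect to the empirical laws of $\tilde\alpha$ and $\tilde\gamma$. This preserves the $\Gamma_k(\theta)$, multiplicativity and (b), and the bounds in (a) hold with $4L$.

**Lemma A.5.** *Let $\theta_n\in\Theta(p',d')$ with $d'\le d$ and $\|\Gamma(\theta_n)-\Gamma\|\to0$. Along a subsequence, $\tilde h_k\to h_k^*$ in $C^1$, and there is a rival decomposition $(h^*,\Phi,\Psi)$ such that*
$$\|\tilde\alpha-\Phi(\alpha)\|+\|\tilde\gamma-\Psi(\gamma)\|\to0.$$
*Consequently $d'=d$ and $p'\ge p$. If $p'=p$, then after relabelling $\|\Gamma_k(\theta_n)-\Gamma_k\|\to0$ for $k=0,\dots,p$.*

**Proof.** By compactness we may assume that $\tilde h_k\to h_k^*$ in $C^1$, and that the empirical laws of $(\alpha_i,\tilde\alpha_i)$ and $(\gamma_t,\tilde\gamma_t)$ converge to laws $P$ and $Q$. Let $g^*=\sum_kh_k^*$. In the limit, $g(a,b)=g^*(x,y)$ for all $(a,x)\in\operatorname{supp}P$ and $(b,y)\in\operatorname{supp}Q$.

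Consider the $C^1$ maps $c(a)=g(a,\cdot)$ and $c^*(x)=g^*(x,\cdot)$ into $L^2(Q)$. Condition (b) gives $\|c^*(x)-c^*(\tilde x)\|\ge|x-\tilde x|/L$. Each $a$ is therefore paired in $\operatorname{supp}P$ with exactly one point $\Phi(a)$, and $\Phi$ is Lipschitz.

The same bound makes the derivative $Dc^*$ injective. Expanding $c=c^*\circ\Phi$ to first order shows that $\Phi$ has the continuous derivative $Dc^*(\Phi)^+Dc$, where $+$ denotes the least-squares left inverse. The map $\Psi$ is obtained symmetrically. Weak convergence gives the displayed limit.

Centring and multiplicativity pass to the limit, so Theorem 1 gives the remaining claims. ∎

**Lemma A.6.** *Let $\theta_n\in\Theta(p,d)$, and put $D=\Gamma(\theta_n)-\Gamma$, $D_k=\Gamma_k(\theta_n)-\Gamma_k$ and $e=\|D-\Delta\|$. If $\|D\|\to0$, then with the subsequence and labelling of Lemma A.5,*
$$\sum_{k=0}^p\|D_k-\Delta_k\|\le Ce+o(n^{-1/2}),\tag{A.4}$$
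$$|\langle R,D\rangle|\le o(n^{-1/2})\,(e+n^{-1/2}).\tag{A.5}$$

**Proof.** *Step 1: removing badly fitted rows.* Let
$$\delta_n=\max_i\big\|(\tilde g(\Phi(\alpha_i),\tilde\gamma_t))_t-\Gamma_{i\cdot}\big\|,$$
which tends to zero by Lemma A.5. By (b), $|\tilde\alpha_i-\Phi(\alpha_i)|\le L(\|D_{i\cdot}\|+\delta_n)$.

Call row $i$ *bad* if $\|D_{i\cdot}\|>\delta_n+\|D\|^{1/2}$. The fraction of bad rows is at most $\|D\|$. Put $x_i=\Phi(\alpha_i)$ for bad rows and $x_i=\tilde\alpha_i$ otherwise. Then $\max_i|x_i-\Phi(\alpha_i)|\to0$, and
$$\|x-\tilde\alpha\|\le2L\Big(\frac1N\sum_{\text{bad }i}\|D_{i\cdot}\|^2\Big)^{1/2}\le2L\big(e+\|D\|^{1/4}\|\Delta\|_4\big)=2Le+o(n^{-1/2}).$$
Define $y_t$ from $\tilde\gamma_t$ in the same way.

*Step 2: proof of (A.4).* For $1\le k\le p$, let $\bar x_{ik}$ be the mean of the $x_{jk}$ over units $j$ in the same bin of $\alpha_{\cdot k}$ as $i$. Let $u_{ki}$ be $x_{ik}-\bar x_{ik}$ divided by the value of $\phi_k'$ at the left end of that bin. Then $u_k\perp\mathcal S_k$ and $\max_i|\bar x_{ik}-\phi_k(\alpha_{ik})|\to0$. Define $\bar y_{tk}$ and $v_k$ symmetrically, and put
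$$G_{k,it}=\tilde h_k(\bar x_{ik},\bar y_{tk})-h_k(\alpha_{ik},\gamma_{tk}).$$
This matrix is within $C/m=o(n^{-1/2})$ of some $\bar G_k\in\mathcal G_k$.

Since $h_k^*(\phi_k,\psi_k)=h_k$, the mean value theorem gives, uniformly in $(i,t)$,
$$\tilde h_k(x_{ik},y_{tk})-\tilde h_k(\bar x_{ik},\bar y_{tk})=\mathcal L_k(u_k,v_k)_{it}+o(1)(|u_{ki}|+|v_{kt}|).$$

For $k=0$, write $\Gamma_0(\theta_n)$ in orthonormal bases that start with the column spaces of $\Lambda$ and $F$. Its rank is at most $d-p$, and the singular values of its leading block are bounded away from zero. The Schur complement of that block therefore vanishes. The other three blocks are those of $D_0$. So the lower-right part $D_0^\perp$ of $D_0$ has rank at most $d-p$ and norm at most $C\|D_0\|^2$. Both $D_0-D_0^\perp$ and $\mathcal M\Delta_0$ lie in $\mathcal E$. Let $E_0$ be their difference.

Let $\xi_k^\perp$ and $\zeta_k^\perp$ be the residuals of $(\xi_{ik})_i$ and $(\zeta_{tk})_t$ after projection on $\mathcal S_k$ and $\mathcal T_k$. For $1\le k\le p$ define
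$$E_k=\mathcal M\{\mathcal L_k(u_k-\xi_k^\perp,\,v_k-\zeta_k^\perp)+\bar G_k\}.$$
Let $S$ be the left side of Lemma A.3 for these arguments. Step 1, the two expansions and Lemma A.4(i) give
$$\|D_k-\Delta_k-E_k\|\le Ce+o(1)(S+n^{-1/2}),\qquad k=0,\dots,p.$$

Summing over $k$ and applying Lemma A.3 yields $S\le Ce+o(1)(S+n^{-1/2})$. Hence $S\le Ce+o(n^{-1/2})$. As $\|E_k\|\le CS$, (A.4) follows.

*Step 3: proof of (A.5).* Fix $1\le k\le p$ and put $z_i=\tilde\alpha_{ik}-\bar x_{ik}$. By Steps 1 and 2, the quantities $\|z\|$, its column counterpart, $\|\mathcal MG_k\|$ and $\|D_0\|$ are all at most $C(e+n^{-1/2})$. Since $R=\mathcal MR$, we have $\langle R,D_k\rangle=\langle R,A+B+G_k\rangle$, where
$$A_{it}=\tilde h_k(\tilde\alpha_{ik},\tilde\gamma_{tk})-\tilde h_k(\bar x_{ik},\tilde\gamma_{tk}),\qquad B_{it}=\tilde h_k(\bar x_{ik},\tilde\gamma_{tk})-\tilde h_k(\bar x_{ik},\bar y_{tk}).$$
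Lemma A.4(v) covers $G_k$.

For $A$, let $\rho_i(y)=\int_0^1\partial_1\tilde h_k(\bar x_{ik}+sz_i,y)\,ds$ and write
$$A_{it}=\frac{z_iW_{k,it}}{\phi_k'(\alpha_{ik})}+A^*_{it},\qquad A_{it}^*=z_iH_{it},\qquad H_{it}=\rho_i(\tilde\gamma_{tk})-\frac{W_{k,it}}{\phi_k'(\alpha_{ik})}.$$
By Lemma A.4(ii), the first part contributes $o(n^{-1/2})\|z\|$.

The array $H$ is bounded, and $|H_{it}|\le o(1)+C|z_i|+C|\tilde\gamma_{tk}-\psi_k(\gamma_{tk})|$. So $\|H\|_4\to0$. For fixed $q$, Hölder's inequality and Lemma A.4(iv) give
$$|\langle R,A^*Q_{kq}\rangle|\le Cqn^{-1/2}\|z\|\|H\|_4=o(n^{-1/2})\|z\|.$$

Uniformly in $i$, the row $H_{i\cdot}$ is within $o(1)$ in norm of a $C$-Lipschitz function of $\gamma_{tk}$. Thus $\|A^*(I-Q_{kq})\|\le C\|z\|\{q^{-1}+o(1)\}$. Lemma A.1, with $\ell_i=C|z_i|$, and Lemma A.4(iii) then give
$$|\langle R,A^*(I-Q_{kq})\rangle|\le Cn^{-1/2}\|z\|\{q^{-1}+o(1)\}^{1/2}.$$
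Since $q$ is arbitrary, $\langle R,A\rangle=o(n^{-1/2})\|z\|$. The transposed argument, with $\bar x_{ik}$ in the role of $\tilde\gamma_{tk}$, handles $B$.

For $k>p$ we have $W_{k,it}=\lambda_k'(\alpha_{ik})f_k(\gamma_{tk})$, and $|\lambda_k'|$ is bounded away from zero. Lemma A.4(ii) therefore gives $\langle R,D_0-D_0^\perp\rangle=o(n^{-1/2})\|D_0\|$. Finally, $|\langle R,D_0^\perp\rangle|\le Cn^{-1/2}\|D_0\|^2$. ∎

**Proof of Theorem 2.** Put
$$\delta=\hat\beta-\beta,\qquad \hat D=\Gamma(\hat\theta)-\Gamma,\qquad D^o=\Gamma(\theta^o)-\Gamma,\qquad Z=\mathcal M(X\cdot\delta)+\hat D.$$
The fitted residual is $\mathcal M\varepsilon-Z$. Note that $\|\eta_j\|\le\sqrt n\|\eta_j\|_{op}\le C$. Taking inner products with the $\eta_j$ and using (A.1), we obtain, for $D^*=0$ or $D^*=D^o$,
$$|\delta|\le C\|Z-D^*\|+Cn^{-1/2}\big(\|\hat D\|^{1/2}+\|D^*\|^{1/2}\big).\tag{A.6}$$

First compare the criterion with its value at the truth:
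$$\|Z\|^2+n^{-1/4}\{\operatorname{pen}(\hat p,\hat d)-\operatorname{pen}(p,d)\}\le2\langle\varepsilon,Z\rangle\le Cn^{-1/2}(1+\|Z\|).$$
The penalty is bounded and integer-valued. So $\|Z\|\to0$, and eventually $\operatorname{pen}(\hat p,\hat d)\le\operatorname{pen}(p,d)$, which implies $\hat d\le d$. By (A.6), $\delta\to0$, and hence $\|\hat D\|\to0$. Lemma A.5 gives $\hat d=d$ and $\hat p\ge p$. The penalty inequality then forces $\hat p=p$.

Next compare the criterion with its value at $(\beta,\theta^o)$. Let $e=\|\hat D-\Delta\|$, and recall that $\mathcal M\varepsilon=R+\mathcal M\Delta$. We get
$$\|Z-\mathcal M\Delta\|^2\le\|D^o-\mathcal M\Delta\|^2+2\langle R,Z\rangle-2\langle R,D^o\rangle\le o(n^{-1/2})\big(e+|\delta|+n^{-1/2}\big).$$
The last step uses Lemma A.4(i), (iii) and (vi), together with (A.5) for both $\hat\theta$ and $\theta^o$.

By (A.6) with $D^*=D^o$,
$$e+|\delta|\le C\|Z-\mathcal M\Delta\|+o(n^{-1/2}).$$
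The last two displays imply $e+|\delta|=o(n^{-1/2})$, and (A.4) completes the proof. ∎

**Proof of Corollary 1.** Row $i$ of $\Gamma_k(\theta^o)$ is $c^o(\alpha_{ik}^o)$ for a curve $c^o$ in $\mathbb R^T$. By (b), the inverse of $c^o$ is $L$-Lipschitz. Extend this inverse to an $L$-Lipschitz map on $\mathbb R^T$ by
$$\ell(z)=\inf_x\{x+L\|z-c^o(x)\|\}.$$
Row $i$ of $\hat\Gamma_k$ is $\hat c(\hat\alpha_{ik})$ for an $L$-Lipschitz curve $\hat c$. With $\chi_k=\ell\circ\hat c$,
$$\|\chi_k(\hat\alpha_{\cdot k})-\alpha^o_{\cdot k}\|\le L\|\hat\Gamma_k-\Gamma_k(\theta^o)\|=o_P(n^{-1/2}).$$
Lemma A.4(vi) now gives the expansion.

If $T=O(N)$, Markov's inequality makes the remainder at a random unit $o_P(T^{-1/2})$. Given $\alpha_I$, $\xi_{Ik}$ is an average of i.i.d. mean-zero terms with variance $\sigma_\varepsilon^2[J_\alpha(\alpha_I)^{-1}]_{kk}$. The central limit theorem applies. ∎

**Proof of Theorem 3.** For bounded vector functions $v(a,b)$ and $w(a,b)$, define
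$$Z_{it}=v(\alpha_i,\gamma_t)'\frac1T\sum_sW_{is}\varepsilon_{is}+w(\alpha_i,\gamma_t)'\frac1N\sum_jV_{jt}\varepsilon_{jt}.$$
Given the effects, $\varepsilon\mapsto Z$ is a bounded linear map of rank at most $d(N+T)$. The conditional variance of $\|Z\|^2$ is therefore $O\{(N+T)/(NT)^2\}=O(n^{-3})$. The two sums share only one error, so their covariance is $O(1/NT)$. The law of large numbers then gives
$$\|Z\|^2=\sigma_\varepsilon^2\{\mathbb E[v'J_\alpha v]/T+\mathbb E[w'J_\gamma w]/N\}+o_{L^1}(1/n).\tag{A.7}$$
The choice $v=J_\alpha^{-1}\nabla_ag_k$, $w=J_\gamma^{-1}\nabla_bg_k$ gives $Z=\Delta_k$. With Theorem 2, this proves (i).

For (ii) we use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with a cutoff. Assume $\epsilon<1$ and condition on $(X,\mu,\nu)$. We may assume $\check\Gamma=\mathcal M\check\Gamma$, since this only reduces the loss. Put $E=\check\Gamma-\Gamma_k$. Let $\tau\in[0,1]$ be a fixed smooth function of $\|E\|^2/\omega_k^2$, equal to one on $[0,1-\epsilon]$ and to zero on $[1-\epsilon/2,\infty)$.

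Choose $v$ and $w$ so that $\pi_\alpha v$ and $\pi_\gamma w$ are $C^1$ with compact support in the interior. Such functions are dense in $L^2$, so we can arrange that
$$2\mathbb E[v'\nabla_ag_k]-\mathbb E[v'J_\alpha v]\ge(1-\epsilon/4)\kappa_{\alpha,k},$$
and likewise for $w$.

The score for $\alpha_i$ is $\sigma_\varepsilon^{-2}\sum_sW_{is}\varepsilon_{is}$. Integrating by parts in $\alpha_i$, with $Y$ held fixed, gives
$$\mathbb E\Big[\tau E_{it}\,v'\sum_s\frac{W_{is}\varepsilon_{is}}{\sigma_\varepsilon^2}\Big]=\mathbb E[\tau\,v'\nabla_{\alpha_i}\Gamma_{k,it}]-\mathbb E[E_{it}\,v'\nabla_{\alpha_i}\tau]-\mathbb E\Big[\tau E_{it}\frac{\operatorname{div}_a(\pi_\alpha v)}{\pi_\alpha}\Big].$$

Average this over $(i,t)$. We have $\nabla_{\alpha_i}\Gamma_{k,it}=\nabla_ag_k(\alpha_i,\gamma_t)+o_P(1)$, with a bounded remainder that is uniform in $(i,t)$. So the first term on the right becomes $\mathbb E[\tau]\,\mathbb E[v'\nabla_ag_k]+o(1)$.

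Since $E=\mathcal ME$, we have $|\nabla_{\alpha_i}\tau|\le C\|E_{i\cdot}\|/(N\omega_k^2)$, and this gradient vanishes unless $\|E\|\le\omega_k$. The second term is thus $O(1/N)$. The third is $O(\omega_k)$. Adding the same calculation for $\gamma_t$ yields
$$\mathbb E[\tau\langle E,Z\rangle]=\sigma_\varepsilon^2\,\mathbb E[\tau]\{\mathbb E[v'\nabla_ag_k]/T+\mathbb E[w'\nabla_bg_k]/N\}+o(1/n).$$

Now use $\|E\|^2\ge2\langle E,Z\rangle-\|Z\|^2$ and (A.7):
$$(1-\epsilon/2)\,\omega_k^2\,\mathbb E[\tau]\ge\mathbb E[\tau\|E\|^2]\ge(1-\epsilon/4)\,\omega_k^2\,\mathbb E[\tau]-o(1/n).$$
Since $\omega_k^2$ is of exact order $1/n$, it follows that $\mathbb E[\tau]\to0$. This proves (ii). ∎
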